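# Certifying Absolute Continuity and Rectifiability Using Nearest-Neighbor Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $r$ be the distance from a data point to its nearest neighbor divided by the distance to its second-nearest neighbor. For a large sample from a smooth density on an $s$-dimensional surface, $r^s$ is nearly uniform. Neal used this fact in reverse to test whether a prior produces absolutely continuous distributions, while cautioning that the reverse inference was unproved. I find the rate of convergence that makes it valid. Consider any prior over non-atomic distributions on $\mathbb R^p$, and let $D_n$ be the Kolmogorov distance of $r^s$ from uniformity when there are $n$ other points. If $\sum D_n/n<\infty$, then $s$ is an integer and almost every distribution drawn from the prior is $s$-rectifiable, which for $s=p$ means absolutely continuous. It is enough that the corresponding series for the first two moments of $r^s$ have bounded partial sums. For $s=p$, this weaker condition holds for every density with finite entropy and a finite logarithmic moment, however discontinuous. The threshold is sharp among monotone, slowly varying rates: for each integer $1\le s\le p$, any such rate with a divergent series is attained by a distribution on a compact set of dimension zero.

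## 1 Introduction

Many priors over distributions are specified by a procedure for generating exchangeable data. The distribution from which the data are drawn is then defined only implicitly, and it may be unclear whether it has a density.

Neal (2001, Section 4) met this difficulty when introducing Dirichlet diffusion trees, and proposed a test. For each point of a sample in $\mathbb R^p$, compute the ratio $r$ of the distances to its two nearest neighbors, and compare the pooled values of $r^p$ with the uniform distribution. He identified two gaps in the justification. A singular distribution might also produce uniform values, and a density with infinitely many discontinuities might not.

The same statistic has since become a standard tool for studying high-dimensional data. The TwoNN method of Facco, *et al* (2017), a relative of the estimator of Levina and Bickel (2004), finds the $s$ for which $r^s$ looks most uniform, and reports it as the dimension of a surface carrying the data. Limit theorems for such statistics assume that this surface and a density on it exist (Penrose and Yukich 2013; see also Ong, *et al* 2026). Neal's question concerns the opposite direction: can their existence be deduced from the ratios?

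There are reasons to doubt it. The ratios discard location, direction and scale. Pooling them could allow irregularities in one region to cancel those in another, and averaging over a prior could allow further cancellation.

In this paper, I show that such cancellation cannot persist across sample sizes. Summed over $n$ with weights $1/n$, the expectation of $9r^{2s}-8r^s+1$ dominates, up to an additive constant, a sum of squares that measures irregularity at every point and scale. This leads to a criterion for rectifiability that uses only two moments of the pooled ratio, and assumes nothing about the distribution except that it has no atoms.

Section 2 states the results and proves this inequality. Section 3 derives rectifiability. Section 4 shows that densities of finite entropy meet the criterion, and constructs zero-dimensional distributions that only just miss it. Section 5 relates the criterion to earlier ones, and Section 6 discusses its limits.

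## 2 The nearest-neighbor test

### 2.1 What the test establishes

Let $\mu$ be drawn from a prior over non-atomic probability distributions on $\mathbb R^p$. A fixed distribution is the special case of a degenerate prior. Given $\mu$, draw $X,X_1,X_2,\ldots$ independently from it. For $n\ge2$, let $r_n$ be the smallest of $|X_1-X|,\ldots,|X_n-X|$ divided by the second smallest. The symbols $P$ and $E$ include averaging over the prior. For a real number $s>0$, define

$$
D_n=\sup_{0\le z\le1}|P(r_n^s\le z)-z|,\qquad
\Sigma_j(N)=\sum_{n=2}^N\frac1n\Big(E\,r_n^{js}-\frac1{j+1}\Big),\quad j=1,2.
$$

I will say that the *moment condition* holds if $\Sigma_1(N)$ and $\Sigma_2(N)$ are bounded in $N$. Each moment differs from its uniform value by at most $D_n$, so $\sum D_n/n<\infty$ implies the moment condition.

A distribution is *$s$-rectifiable* if it is carried by countably many Lipschitz images of $\mathbb R^s$ and is absolutely continuous with respect to $s$-dimensional Hausdorff measure.

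**Theorem 1.** *If the moment condition holds, and in particular if $\sum D_n/n<\infty$, then $s\in\{1,\ldots,p\}$ and $\mu$ is $s$-rectifiable with probability one. If $s=p$, then $\mu$ is absolutely continuous with probability one.*

The condition does not require any smoothness of the density.

**Theorem 2.** *Let $s\le p$ be a positive integer, and let $\Phi:\mathbb R^s\to\mathbb R^p$ be a fixed bi-Lipschitz map with bounded second derivatives, such as the identity when $s=p$. Suppose $\mu$ is the image under $\Phi$ of a random density $f$ satisfying*

$$
E\int f(v)\big[\log^+f(v)+\log(1+|v|)\big]\,dv<\infty .
$$

*Then the moment condition holds.*

Convergence to uniformity at a non-summable rate is not enough.

**Theorem 3.** *Let $s\in\{1,\ldots,p\}$. Let $\epsilon_n>0$ be non-increasing, with $\epsilon_{2n}/\epsilon_n\to1$ and $\sum\epsilon_n/n=\infty$. There is a non-atomic distribution on $\mathbb R^p$, with compact support of box dimension zero, for which $D_n=O(\epsilon_n)$.*

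Thus $D_n=O((\log n)^{-1-\delta})$, for any $\delta>0$, guarantees an $s$-dimensional density, whereas $D_n=O(1/\log n)$ does not even guarantee positive dimension.

For a fixed $\mu$, the moment condition can be read from a single infinite sample. Replacing one data point alters at most $C_p$ of the ratios in the sample, by the cone argument of Stone (1977). By the bounded differences inequality (McDiarmid 1989), the pooled sample moments are therefore almost surely within $O(\sqrt{\log n/n})$ of their expectations. These errors are summable with weights $1/n$.

### 2.2 Representing the ratios by quantiles

Write $B(x,\rho)$ for a closed ball, and put $F_x(\rho)=\mu(B(x,\rho))$. For $0<m<1$, let $\rho_x(m)$ be the least $\rho$ with $F_x(\rho)\ge m$. This radius is positive, non-decreasing in $m$, and 1-Lipschitz in $x$. Suppressing $x$, define

$$
q(m)=\rho_x(m)^s,\qquad I_j(m)=\int_0^mq^j,\qquad Y_j(m)=\frac{I_j(m)}{m\,q(m)^j}\in(0,1].
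$$

I abbreviate $Y_1$ to $Y$. The function $\Psi_j=\log(m^{j+1}/I_j)$ is locally absolutely continuous, and

$$
\Psi_j=j\log(m/q)-\log Y_j,\qquad m\Psi_j'=j+1-1/Y_j. \tag{1}
$$

Given $\mu$ and $X=x$, the distances $|X_i-x|$ can be generated by applying $\rho_x$ to independent uniform variables. The second smallest of $n$ such variables, $M_n$, has density $n(n-1)m(1-m)^{n-2}$. The smallest is $UM_n$, where $U$ is uniform and independent of $M_n$. Hence

$$
r_n^s=q(UM_n)/q(M_n),\qquad E\,r_n^{js}=E\,Y_j(M_n). \tag{2}
$$

Summing over $n$ gives

$$
\Sigma_j(N)=E\int_0^1\Big(Y_j(m)-\frac1{j+1}\Big)\pi_N(m)\frac{dm}m, \tag{3}
$$

where $\pi_N(m)=\sum_{n=2}^N(n-1)m^2(1-m)^{n-2}$. This is the probability that a binomial$(N,m)$ variable is at least two. It increases from 0 to 1 with $m$, and $\int_0^1|\pi_N(m)-1_{m>1/N}|\,dm/m$ is bounded in $N$.

Two functionals of $\mu$ will control the argument:

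$$
S=\int\!\!\int_0^1(2Y-1)^2\frac{dm}m\,d\mu(x),\qquad
A_N=\int\!\!\int_{1/N}^1(2Y-1)\frac{dm}m\,d\mu(x).
$$

By (3), $EA_N=2\Sigma_1(N)+O(1)$.

### 2.3 Proof that pooling cannot hide irregularity

**Lemma 1.** *For every prior over non-atomic distributions and every $s>0$,*

$$
E\int_0^1(2Y-1)^2\,\pi_N(m)\frac{dm}m\ \le\ 9+9\Sigma_2(N)-8\Sigma_1(N). \tag{4}
$$

*In particular, the moment condition implies $ES<\infty$.*

*Proof.* Let $W=Y^2/Y_2=I_1^2/(mI_2)$. This function is locally absolutely continuous, takes values in $(0,1]$, and satisfies

$$
\frac{mW'}W=\frac2Y-1-\frac1{Y_2}=\frac{Y(2-Y)-W}{Y^2}.
$$

With $k(y)=y^3/(2-y)$, it follows that $Y_2-Y/(2-Y)=k(Y)\,mW'/W^2$, and so

$$
9Y_2-8Y+1=\frac{2(2Y-1)^2}{2-Y}+9k(Y)\frac{mW'}{W^2}.
$$

Define $w\in(0,1]$ by $W=w(2-w)$. Then $W'$ has the sign of $Y-w$. Since $k$ is increasing, $k(Y)W'\ge k(w)W'$.

Now $k(w)/W^2=w/(2-w)^3$ is a continuous function of $W$ with values in $[0,1]$. Let $g$ be its integral from zero, so that $0\le g\le1$. We have shown that

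$$
9Y_2-8Y+1\ \ge\ (2Y-1)^2+9m\frac d{dm}g(W).
$$

Integrate against $\pi_N\,dm/m$. Integration by parts over any compact subinterval of $(0,1)$ gives $\int\pi_N\,dg(W)\ge-1$. With (3), this proves (4). The last assertion follows by monotone convergence. ∎

### 2.4 Consequences for the growth of balls

Put $\omega(x,m)=\int_0^1|2Y(mu^s)-1|\,du$. Jensen's inequality gives

$$
\int\!\!\int_0^1\omega(x,m)^2\frac{dm}m\,d\mu(x)\le S. \tag{5}
$$

The derivative of $2I_1/m^2=2Yq/m$ is $2q(1-2Y)/m^2$. Since $q$ is non-decreasing, for $0<v\le1$ we get

$$
\Big|\frac{q(mv)}{q(m)}-2Y(m)v\Big|\le|2Y(mv)-1|+2v\int_v^1|2Y(mv')-1|\frac{dv'}{v'^2}.
$$

Setting $v=u^s$ and integrating gives

$$
\int_0^1\Big|\frac{q(mu^s)}{q(m)}-2Y(m)u^s\Big|\,du\le3\,\omega(x,m). \tag{6}
$$

Consequently, for each $L\ge4$ there is a $\delta(L)>0$ such that, for $m<1/L$,

$$
\omega(x,Lm)\le\delta(L)\quad\Longrightarrow\quad|q(vm)/q(m)-v|\le1/L\ \text{ for }0<v\le L/4. \tag{7}
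$$

To see this, choose $m_1\in[Lm/2,Lm]$ at which $|2Y(m_1)-1|$ is $O(\delta)$. Then $\omega(x,m_1)$ is also $O(\delta)$. By (6) and monotonicity, $q(m_1v)/q(m_1)$ tends to $v$ uniformly on $(0,1/2]$ as $\delta\to0$, which gives (7).

## 3 Proof of rectifiability

Until Section 3.6, $\mu$ is a fixed non-atomic distribution with $S<\infty$. No constant will depend on $\mu$.

### 3.1 Results used from geometric measure theory

Let $d$ be a metric for vague convergence of Radon measures. Let $\mathcal U$ be the compact set of measures $\nu$ whose support contains 0 and for which $\nu(B(y,l))=l^s$ for all $l>0$ and all $y$ in the support. Write $\nu_{y,l}=l^{-s}\nu(y+l\,\cdot)$.

For an $s$-dimensional subspace $V$, let $\mathcal L_V$ be Lebesgue measure on $V$, scaled to give the unit ball mass one. These measures form a compact subset $\mathcal F$ of $\mathcal U$.

For integer $s$, define

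$$
\alpha(x,\rho)=\frac1{\rho F_x(\rho)}\inf_\sigma\sup_f\Big|\int f\,d(\mu-\sigma)\Big|.
$$

Here $\sigma$ ranges over non-negative multiples of Lebesgue measure on affine $s$-planes, and $f$ over 1-Lipschitz functions supported in $B(x,\rho)$.

Besides the Besicovitch covering theorem and its maximal inequality (Mattila 1995, Chapter 2), I use the following results.

* **(F1)** $\mathcal U$ is empty unless $s\in\{1,\ldots,p\}$ (Marstrand 1964).
* **(F2)** Each $\nu\in\mathcal U$ is rectifiable, so $d(\nu_{y,l},\mathcal F)\to0$ as $l\to0$ for $\nu$-almost every $y$ (Preiss 1987).
* **(F3)** There is an $\varepsilon_0>0$ such that any $\nu\in\mathcal U$ with $d(\nu_{0,l},\mathcal F)\le\varepsilon_0$ for all $l\ge1$ belongs to $\mathcal F$ (Preiss 1987; see Tolsa 2015, Theorem 2.4 and Lemma 2.2).
* **(F4)** If $\int_0^1\alpha(x,\rho)^2d\rho/\rho<\infty$ and $\limsup_{\rho\to0}F_x(2\rho)/F_x(\rho)<\infty$ for $\mu$-almost every $x$, then $\mu$ is $s$-rectifiable (Azzam, Tolsa, and Toro 2020, Theorem I).
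* **(F5)** For $f\in W^{1,2}(\mathbb R^s)$, with the infimum taken over affine $\ell$ (Dorronsoro 1985),
$$\int_0^\infty\!\!\int l^{-s-2}\Big(\inf_\ell\int_{B(u,l)}|f-\ell|^2\Big)du\,\frac{dl}l\le C\int|\nabla f|^2 .$$

### 3.2 Few scales are far from flat

Let $\mu_{x,m}=m^{-1}\mu(x+\rho_x(m)\,\cdot)$, and let $b_\varepsilon(m)=\mu\{x:d(\mu_{x,m},\mathcal F)>\varepsilon\}$.

**Lemma 2.** *We have $s\in\{1,\ldots,p\}$, and $\int_0^1b_\varepsilon(m)\,dm/m\le C_\varepsilon(1+S)$ for every $\varepsilon>0$.*

*Proof. Step 1.* For every $\varepsilon'>0$ there are $L$ and $C$ such that

$$
\mu\{x:d(\mu_{x,m},\mathcal U)>\varepsilon'\}\le C\int\omega(x,Lm)^2d\mu(x),\qquad m<1/L. \tag{8}
$$

Call $x$ regular if $\omega(x,Lm)\le\delta(L)$. By Chebyshev's inequality and the maximal inequality, all $x$ outside a set bounded as in (8) have two properties: $x$ is regular, and irregular points carry at most a fraction $1/L$ of the mass of any ball centered at $x$.

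Take any sequence of such triples $(\mu,x,m)$ with $L\to\infty$. By (7), $\mu_{x,m}(B(0,l))\to l^s$ for all $l$, so a subsequence converges to some $\nu$. Any point $y_\infty$ of its support is a limit of rescaled regular points $y$. Since $|\rho_y(vm)-\rho_x(vm)|\le|y-x|$, statement (7) gives

$$
\limsup|\rho_y(m)/\rho_x(m)-1|\le|y_\infty|\,v^{-1/s}
$$

for every $v$. The ratio therefore tends to one, and (7) at $y$ yields $\nu(B(y_\infty,l))=l^s$. Thus $\nu\in\mathcal U$, which proves (8) for large $L$.

If $\mathcal U$ were empty, the left side of (8) would be one for all small $m$, contradicting (5). So $s\in\{1,\ldots,p\}$ by (F1).

*Step 2.* There is an $\varepsilon_1>0$ such that, as $l\to0$,

$$
\sup\{d(\nu_{0,l},\mathcal F):\nu\in\mathcal U,\ d(\nu,\mathcal F)\le\varepsilon_1\}\to0. \tag{9}
$$

This is a form of the stability argument in Tolsa (2015, Section 3.2). For small $\varepsilon_1$, the supremum is at most $\varepsilon_0$ for all $l\le1$. Otherwise, take $\nu$ approaching $\mathcal F$, and the largest $l\le1$ at which the distance equals $\varepsilon_0$. These $l$ tend to zero, and a limit of $\nu_{0,l}$ contradicts (F3). Given this bound, (F3) puts every limit with $l\to0$ in $\mathcal F$, proving (9).

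It follows that for every $\varepsilon>0$,

$$
\sup_{\nu\in\mathcal U}\ \nu\{y\in B(0,1):d(\nu_{y,l},\mathcal F)\ge\varepsilon\}\to0. \tag{10}
$$

Indeed, for a given $\nu$, (F2) makes this mass as small as desired at some scale, with $\varepsilon_1$ in place of $\varepsilon$. Upper semicontinuity extends the bound to a neighborhood of $\nu$, and (9) extends it to $\varepsilon$ at all sufficiently small scales. Finitely many such neighborhoods cover $\mathcal U$.

*Step 3.* Consider the measures $\nu(y+c\,\cdot)$ with $\nu\in\mathcal U$, $d(\nu,\mathcal F)\ge\varepsilon_1$, $|y|\le1$ and $1/2\le c\le2$. They form a compact set disjoint from $\mathcal F$. We may assume that $\varepsilon$ is less than its distance from $\mathcal F$. Let $N_p$ be the Besicovitch overlap constant. Choose $l<1$ making (9) less than $\varepsilon$ and (10) less than $1/(2N_p)$, and put $\tau=l^s$.

If $\varepsilon'$ is small enough, any $x$ with $d(\mu_{x,m},\mathcal U)\le\varepsilon'$ and $d(\mu_{x,\tau m},\mathcal F)>\varepsilon$ has the following properties, where $B_x=B(x,\rho_x(m))$:

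* Every $y\in B_x$ has $d(\mu_{y,m},\mathcal F)>\varepsilon$.
* The points $y\in B_x$ with $d(\mu_{y,\tau m},\mathcal F)>\varepsilon$ have mass at most $\mu(B_x)/(2N_p)$.

To verify this, let such $\mu_{x,m}$ converge to $\nu\in\mathcal U$. By (9), $d(\nu,\mathcal F)>\varepsilon_1$. All limits of $\mu_{y,m}$ then lie in the compact set just described, since a ball of radius $c$ has $\nu$-mass at most $(2c)^s$. This gives the first property. The second follows from (10).

Cover bounded sets of these $x$ by balls $B_x$ with overlap at most $N_p$. Together with (8), this gives

$$
b_\varepsilon(\tau m)\le\tfrac12b_\varepsilon(m)+C\int\omega(x,Lm)^2d\mu(x).
$$

Integrate against $dm/m$ over $[m_0,1/L)$, use (5), absorb the term with factor $1/2$, and let $m_0\to0$. ∎

### 3.3 Summing over the flat scales

A nearly flat measure can depart from flatness by having uneven mass along its plane, or by bending. I will show that $S$ controls the unevenness. Bending makes the average density fall as the scale shrinks, and $A_N$ measures the total fall.

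Three small parameters will be chosen in the order $t,\lambda,\varepsilon$. Constants $C$ and $c$ depend only on $p$, except as shown by subscripts. A term $o(1)$ tends to zero with $\varepsilon$, uniformly in $\mu$, for fixed $t$ and $\lambda$. The symbol $K$ denotes any term bounded in absolute value by $C_{t,\lambda,\varepsilon}(1+S)$, uniformly in $N$.

Call $(x,\rho)$ *flat* if $F_x(\rho)>0$ and $\mu(x+\rho\,\cdot)/F_x(\rho)$ is within $\varepsilon$ of $\mathcal F$. Let $\Omega$ be the set of flat pairs with $F_x(\rho)\ge1/N$, and write

$$
\langle G\rangle=\iint_\Omega G(x,\rho)\,d\mu(x)\frac{d\rho}\rho .
$$

Flatness implies $F_x(3\rho)>2F_x(\rho)$. Hence the flat radii with $F_x(\rho)\in[m,2m]$ have bounded logarithmic length, and $\langle1\rangle<\infty$.

Let $\chi$ be a smooth radial probability density with respect to $\mathcal L=\mathcal L_{\mathbb R^s}$. Take it to be non-increasing in the radius, positive exactly on the open unit ball, and with negative definite Hessian at 0. Using the notation $\chi_l=l^{-s}\chi(\cdot/l)$, put

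$$
\varphi=\chi*\chi_t*\chi_{t^2}*\cdots,\qquad\text{so that}\quad\varphi=\chi*\varphi_t .
$$

The kernel $\varphi$ is radial, non-increasing, and supported in $B(0,2)$. Its derivatives are bounded uniformly in $t$, and it tends to $\chi$ in $C^2$ as $t\to0$. Extend both kernels radially to $\mathbb R^p$. For small $t$ and orthogonal vectors $v,z$,

$$
c\min(|z|^2,1)\,1_{|v|\le c}\ \le\ \varphi(v)-\varphi(v+z)\ \le\ C|z|^2. \tag{11}
$$

Finally, define

$$
\theta(x,\rho)=\int\varphi_\rho(x-y)\,d\mu(y),\qquad
\Delta(x,\rho)=\min\Big(1,\Big|\log\frac{\theta(x,\lambda\rho)}{\theta(x,\rho/\lambda)}\Big|\Big).
$$

**Lemma 3.** *Let $0\le G\le C$, and let $l$ lie in a compact subset of $(0,\infty)$ determined by $t$ and $\lambda$.*

*(a) $\langle G(x,l\rho)\rangle=\langle G\rangle+K$.*

*(b) Suppose $J(x,y,\rho)$ vanishes for $|x-y|>5\rho$, and $|J(x,y,\rho)|+|J(y,x,\rho)|\le C/F_x(\rho)$ when $(x,\rho)$ is flat. Then $\langle\int J(x,y,\rho)\,d\mu(y)\rangle=\langle\int J(y,x,\rho)\,d\mu(y)\rangle+K$.*

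*(c) For $1/5\le R\le5$, the average $\bar G=F_x(\rho)^{-1}\int_{B(x,R\rho)}G(y,l\rho)\,d\mu(y)$ satisfies $c\langle G\rangle+K\le\langle\bar G\rangle\le C\langle G\rangle+K$.*

*Proof.* Call $(y,m)$ *good* if $d(\mu_{y,m},\mathcal F)\le\varepsilon'$, where $\varepsilon'$ is chosen after all the other parameters. By Lemma 2, the pairs that are not good have $d\mu\,dm/m$ measure $K$.

Suppose $(x,\rho)\in\Omega$, $|y-x|\le5\rho$, and $F_x(\rho)\le m\le2F_x(\rho)$. Flatness gives $\rho/2\le\rho_y(m)\le8\rho$. If $(y,m)$ is good and $\varepsilon'$ is small, then $(y,l\rho)$ is flat and $F_y(l\rho)\ge c_{t,\lambda}m$. So $(y,l\rho)\notin\Omega$ requires either that $F_x(\rho)\le C_{t,\lambda}/N$, or that none of these $(y,m)$ is good.

The first case involves a part of $\Omega$ of bounded measure. For the second, average over $m$ and apply Fubini's theorem. Given $(y,m)$, the possible $\rho$ have bounded logarithmic length. For each $\rho$, the possible $x$ lie within $10\rho$ of any one of them, and so have mass at most $Cm$. Therefore

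$$
\big\langle F_x(\rho)^{-1}\mu\{y\in B(x,5\rho):(y,\rho)\notin\Omega\}\big\rangle=K.
$$

This proves (b), since the contributions with both $(x,\rho)$ and $(y,\rho)$ in $\Omega$ agree. The same argument with $y=x$, applied to $l$ and $1/l$, proves (a). For (c), apply (b) to

$$
J=G(y,l\rho)\,1_{|x-y|\le R\rho}\big/\max(F_x(\rho),F_y(\rho)),
$$

noting that flatness gives $F_y(\rho)\le2F_x(\rho)$, and then apply (a). ∎

**Lemma 4.** *We have $\langle\Delta^2\rangle=K$ and*

$$
\Big\langle\log\frac{\theta(x,\rho)}{\theta(x,t\rho)}\Big\rangle=2\log(1/t)\,A_N+K. \tag{12}
$$

*Proof.* Let $(x,\rho)$ be flat, and take $m$ between $(3/\lambda)^sF_x(\rho)$ and twice this value. Then $2Y(m)=1+o(1)$. For $\rho'=\lambda\rho$ or $\rho/\lambda$, regarding $\varphi$ as a function of radius,

$$
\theta(x,\rho')=m\rho'^{-s}\int_0^1\varphi\big(\rho_x(mu^s)/\rho'\big)\,su^{s-1}du.
$$

If $\rho_x(mu^s)$ is replaced by $\rho_x(m)(2Y(m))^{1/s}u$, this becomes $m/(2Y(m)q(m))$ for both values of $\rho'$. By (6) and the inequality $|a^{1/s}-b^{1/s}|\le|a-b|\,b^{1/s-1}$, the relative error is $O_\lambda(\omega(x,m))$. Thus $\Delta\le C_\lambda\omega(x,m)$. Squaring, averaging over $m$, and using (5) proves the first claim.

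For (12), fix $x$ and divide $[1/N,1]$ at the points $2^i/N$. Call an interval good if it contains an $m$ for which $(x,m)$ is good. The number of other intervals has $\mu$-integral $K$, and each contributes a bounded amount to either side of (12).

On a maximal run $[m_1,m_2)$ of good intervals, $Y\ge1/4$ and all the corresponding radii are flat. The integral over these radii telescopes, by (1), to

$$
\log(1/t)\,[\Psi_1(m_2)-\Psi_1(m_1)]+O_t(1).
$$

Also, $m\Psi_1'=2(2Y-1)-(2Y-1)^2/Y$. Sum over runs and integrate over $x$. ∎

### 3.4 Unevenness along the plane

Define

$$
\beta(x,\rho)^2=\min_V\frac1{\rho^2F_x(\rho)}\int_{B(x,\rho)}\operatorname{dist}(y-x,V)^2d\mu(y),\qquad e=\alpha+\beta\le2,
$$

where $V$ ranges over $s$-dimensional subspaces.

Fix a flat pair, and choose coordinates in which it is $(0,1)$. Let $V$ attain $\beta(0,30)$, the choice being made measurably. Write $y=v+z$ with $v\in V$ and $z\perp V$, and identify $\mathcal L$ with $\mathcal L_V$.

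Let $\nu$ be a multiple of $\mu$ in these coordinates, and let $\sigma$ be the projection onto $V$ of its restriction to $|z|\le2$. Choose the multiple so that $\int\varphi\,d\sigma=1$. In local calculations, $\theta$ is computed from $\nu$. As $\varepsilon\to0$, $\nu-\mathcal L$ tends vaguely to zero. I use the resulting estimates for the masses of balls and cubes of fixed size without further comment.

Put $e_0=e(0,30)$ and $e_1=e(0,30/\lambda)$. Both are $o(1)$, and $e_0\le C_\lambda e_1$. Moreover,

$$
\int_{B(0,30)}|z|^2d\nu\le C\beta(0,30)^2,\qquad\int_{B(0,30/\lambda)}|z|^2d\nu\le C_\lambda e_1^2. \tag{13}
$$

For the second bound, let $V_1$ attain $\beta(0,30/\lambda)$. Then $\int_{B(0,1)}\operatorname{dist}(v,V_1)^2d\nu\le C_\lambda e_1^2$. The second moment matrix of $v$ on this ball is bounded below, so the angle between $V$ and $V_1$ is $O_\lambda(e_1)$.

Suppose $g$ is 1-Lipschitz on $V$, has $\int g\,d\mathcal L=0$, and is supported in $B(u,l)$, where $u\in V$ and $|u|,l,1/l\le C_\lambda$. For any $y_0\in B(u,l)$,

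$$
\Big|\int g\,d\sigma\Big|\le Cl^{s+1}\alpha(y_0,10l)+Cl\,\nu\{|v-u|\le l,\ \min(l,2)<|z|\le\max(2l,2)\}. \tag{14}
$$

To prove this, multiply $g(v)$ by a linear cutoff equal to one for $|z|\le l$ and zero for $|z|\ge2l$. The $\nu$-integral of the product differs from $\int g\,d\sigma$ by at most the last term. If $\alpha(y_0,10l)$ exceeds a small constant, the first term bounds this integral trivially. Otherwise, a nearly optimal plane for $\alpha$ is a graph over $V$, of height at most $l$ above $B(u,l)$. Lebesgue measure on that plane projects to a multiple of $\mathcal L$, and so integrates the product to zero. The definition of $\alpha$ then gives (14).

Let $a$ be the supremum of $|\int f\,d\sigma|$ over 1-Lipschitz $f$ on $V$ that are supported in $B(0,3)$ and have integral zero. By (13) and (14), $a\le Ce_0$. Subtracting a multiple of $\varphi$ shows that any Lipschitz $f$ supported in this ball satisfies

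$$
\Big|\int f\,d(\sigma-\mathcal L)\Big|\le Ca\operatorname{Lip}(f). \tag{15}
$$

Together with (13), this implies

$$
e(0,1)\le C\,\big(a+\beta(0,30)\big). \tag{16}
$$

**Lemma 5.** *Regarding $a$ as a function of the flat pair, $\langle a^2\rangle\le C\lambda^2\langle e^2\rangle+K$.*

*Proof.* Split a function $f$ from the definition of $a$ as

$$
f=(f-f*\varphi_\lambda)+f*\varphi_{1/\lambda}+f*(\varphi_\lambda-\varphi_{1/\lambda}).
$$

For the first term, take a $C/\lambda$-Lipschitz partition of unity $\zeta_i$ on $V$, supported in balls $B(u_i,\lambda)$ with centers on a lattice of spacing comparable to $\lambda$. This term is the sum of the functions

$$
g_i(v)=\int\varphi_\lambda(w)\,[f(v)-f(v-w)]\,\zeta_i(v-w/2)\,d\mathcal L(w).
$$

Each $g_i$ is $C$-Lipschitz and supported in $B(u_i,2\lambda)$. It has integral zero because $\varphi$ is even. Apply (14), average over $y_0\in B(u_i,2\lambda)$, and sum over $i$. The $\sigma$-integral of the first term is then bounded by

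$$
C\lambda\int_{B(0,5)}e(y,20\lambda)\,d\nu+C_\lambda e_0^2 .
$$

The second term has integral zero and is supported in $B(0,3/\lambda)$. Since $f$ has integral zero, its Lipschitz constant is at most $C\lambda^{s+2}$. By (13) and (14), it contributes at most $C\lambda e_1+C_\lambda e_1^2$.

The third term contributes $\int fH\,d\mathcal L$, where $H=(\varphi_\lambda-\varphi_{1/\lambda})*\sigma$. Applying (14) to translates of this kernel and its derivatives gives $|H|+|\nabla H|\le C_\lambda e_1$ on $B(0,3)$. By (15), replacing $\mathcal L$ by $\sigma$ costs $O_\lambda(e_1^2)$. For $|v|\le3$ and $|z|\le2$, (11) and (13) give

$$
H(v)=\theta(y,\lambda)-\theta(y,1/\lambda)+O_\lambda(|z|^2+e_1^2).
$$

Both values of $\theta$ are at most two, so their difference is at most $C\Delta(y,1)$ in absolute value.

Since $e_1=o(1)$, these estimates combine to give

$$
a\le C\lambda\Big(e_1+\int_{B(0,5)}e(y,20\lambda)\,d\nu\Big)+C_\lambda\int_{B(0,5)}\Delta(y,1)\,d\nu.
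$$

Square this, and use Jensen's inequality with Lemmas 3 and 4. ∎

### 3.5 Bending lowers the density

In the same coordinates, let $h=\varphi_t*\sigma$. For $|y|\le1$, put

$$
\Lambda(y)=h(v)-\theta(y,t)=\int_{|z'|\le2}[\varphi_t(v-v')-\varphi_t(y-y')]\,d\nu(y'),
$$

and let $T=\int\chi\Lambda\,d\nu$. By (11), $0\le\Lambda(y)\le C_t(|z|^2+e_0^2)$. The next two lemmas bound $T$ above by the fall in density, and below by the bending at all scales from $t$ to $1/100$.

**Lemma 6.** $\langle T\rangle\le2\log(1/t)\,A_N+(C+C_t\lambda+o(1))\langle e^2\rangle+K$.

*Proof.* Consider the antisymmetric kernel

$$
J(x,y,\rho)=\chi_\rho(x-y)\,\frac{\theta(y,t\rho)-\theta(x,t\rho)}{\max(\theta(x,\rho),\theta(y,\rho))^2}.
$$

Lemma 3(b) gives $\langle\int J\,d\mu(y)\rangle=K$. The inner integral is unchanged by rescaling space or mass, so we may evaluate it in local coordinates. Write $\approx$ for equality up to $O_t(ae_0+e_0^3)$.

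By (11), (13) and (15), we have $\theta(0,1)=1+O(e_0^2)$ and $\theta(y,1)\le1+Ce_0$ for $|y|\le1$. These constants do not depend on $t$. The denominator of $J$ is therefore $1+O(e_0)$, as is $\int\chi\,d\nu$. Also, (15) gives $|h-1|+|\nabla h|\le C_ta$ on $B(0,1)$. Hence

$$
\int J\,d\mu\ \approx\ \int\chi(y)(h(v)-1)\,d\nu-T-(\theta(0,t)-1).
$$

In the first term on the right, we can replace $\chi(y)$ by $\chi(v)$ using (13), and then $\sigma$ by $\mathcal L$ using (15), both within the allowed error. What remains vanishes exactly:

$$
\int\chi\,(h-1)\,d\mathcal L=\int\chi*\varphi_t\,d\sigma-1=0.
$$

Since $\theta(0,t)-1\approx\log\theta(0,t)$, we obtain

$$
T=\log\frac{\theta(0,1)}{\theta(0,t)}-\int J\,d\mu+O(e_0^2)+O_t(ae_0+e_0^3).
$$

Integrate over $\Omega$, and use (12), Lemmas 3(a) and 5, and $ae_0\le\lambda e_0^2+a^2/\lambda$. ∎

**Lemma 7.** $\log(1/(100t))\,\langle\beta^2\rangle\le C\langle T\rangle+K$.

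*Proof.* By Lemma 3(c), it suffices to prove the local estimate

$$
\int_t^{1/100}\!\!\int_{B(0,1/5)}\beta(y,l)^2\,1_{(y,l)\text{ flat}}\,d\nu(y)\frac{dl}l\le CT. \tag{17}
$$

By (11),

$$
T\ge c\,t^{-s}\iint\min(|z-z'|^2/t^2,1)\,d\nu\,d\nu, \tag{18}
$$

where the integral is over $y,y'\in B(0,3/4)$ with $|v-v'|\le ct$.

Call $y$ *near* if $|z|\le t$, and *far* otherwise. Tile $V$ by cubes $Q$ whose side is a sufficiently small fixed multiple of $t$. Above each cube in $B(0,2/3)$, the near points have mass $(1+o(1))\mathcal L(Q)$, as do the points with $|z|\le t/2$. Thus (18) bounds the far mass in $B(0,1/2)$ by $CT$.

Let $z_Q$ be the mean of $z$ over the near points above $Q$. Interpolate these means with a smooth partition of unity at the scale of the cubes. This gives a function $f$ with $|f|\le t$. For $v\in Q$, let $\gamma(v)$ be $|\nabla f(v)|^2$ plus the mean of $|z-f(v)|^2/t^2$ over the near points above $Q$. Applying (18) to equal and adjacent cubes gives

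$$
\int_{B(0,1/2)}\gamma\,d\mathcal L\le CT.
$$

For $u\in V\cap B(0,1/4)$ and $t\le l\le1/100$, let $\ell$ be the best affine $L^2$ approximation to $f$ on $B(u,3l)$. On that ball $|\ell|\le Ct$, and the Poincaré inequality gives $l^s|\nabla\ell|^2\le C\int_{B(u,3l)}|\nabla f|^2$. For $v$ and $w$ in the same cube,

$$
|z-\ell(v)|\le|z-f(w)|+|f(w)-\ell(w)|+t|\nabla\ell|.
$$

Squaring and averaging over $w$ gives

$$
R(u,l):=\int_{\text{near},\,|v-u|\le2l}|z-\ell(v)|^2d\nu\le C\int_{B(u,3l)}\big(|f-\ell|^2+t^2\gamma\big)\,d\mathcal L.
$$

Subtract from $f$ its mean on $B(0,1/2)$, and apply (F5) to a Sobolev extension from that ball. It follows that

$$
\int_t^{1/100}\!\!\int_{B(0,1/4)}l^{-s-2}R(u,l)\,d\mathcal L(u)\frac{dl}l\le CT. \tag{19}
$$

Now let $(y,l)$ be a flat pair occurring in (17). Flatness gives $\nu(B(y,t/4))\ge c_t\,\nu(B(y,2))\ge c_t'$. The mass in $B(0,1)$ at heights above $t/4$ is $o(1)$, so $|z|\le t/2$. Hence $\nu(B(y,l))\ge cl^s$.

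For $u\in V\cap B(v,l)$, use the plane through $y$ parallel to the graph of $\ell$. This gives

$$
\beta(y,l)^2\le Cl^{-s-2}R(u,l)+Cl^{-2}|z-\ell(v)|^2+Cl^{-s-2}\int_{\text{far}\,\cap B(y,l)}|z'|^2d\nu.
$$

Average over $u$, and integrate over $y$ and $l$. The first two terms are bounded by (19). The third is at most

$$
C\int_{\text{far}\,\cap B(0,1/2)}\int_{|z'|/2}^\infty|z'|^2\,l^{-3}\,dl\,d\nu\le CT.
$$

This proves (17). ∎

### 3.6 Completion of the proof of Theorem 1

By (16) and Lemmas 3 and 5, $\langle e^2\rangle\le C\langle\beta^2\rangle+C\lambda^2\langle e^2\rangle+K$. Lemmas 6 and 7 then give

$$
\langle e^2\rangle\le\Big(\frac C{\log(1/(100t))}+C_t\lambda+o(1)\Big)\langle e^2\rangle+C_tA_N+K.
$$

Choose $t$, then $\lambda$, then $\varepsilon$, so that the factor in parentheses is at most $1/2$. Since $\langle e^2\rangle$ is finite,

$$
\langle e^2\rangle\le C_1A_N+C_2(1+S), \tag{20}
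$$

with positive constants that depend only on $p$ and $s$.

Now let $\mu$ be random, and assume the moment condition. Lemma 1 gives $ES<\infty$, so Lemma 2 and (20) apply almost surely. Since $EA_N$ is bounded, we can take expectations in (20) and let $N\to\infty$. Almost surely, for $\mu$-almost every $x$, the integral of $\alpha(x,\rho)^2\,d\rho/\rho$ over all flat radii is therefore finite.

By Lemma 2, for $\mu$-almost every $x$, every sufficiently small dyadic interval contains an $m$ with $(x,m)$ good. All sufficiently small radii at $x$ are then flat, and $F_x(2\rho)/F_x(\rho)$ is bounded at these radii. Both hypotheses of (F4) hold, so $\mu$ is $s$-rectifiable. ∎

## 4 Examples on either side of the criterion

### 4.1 Densities of finite entropy

To prove Theorem 2, fix $f$, let $\nu=f\,dv$, and put

$$
H=\int f\,\big[1+\log^+f+\log(1+|v|)\big]\,dv.
$$

Constants may now depend on $\Phi$. I will show that, for $j=1,2$,

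$$
\int\sup_{0<m_0<1}\Big|\int_{m_0}^1\big((j+1)Y_j-1\big)\frac{dm}m\Big|\,d\mu(x)\le CH. \tag{21}
$$

This suffices by (3), because $\pi_N$ is a mixture of the indicators $1_{m>m_0}$.

*Entropy controls discrepancy.* In any dyadic grid, let $f_i$ be the average of $f$ over cubes of side $2^{-i}$. Comparison with weights proportional to $(1+|v|)^{-s-1}$ gives

$$
\sum_{\text{unit cubes }Q}\nu(Q)\log(1/\nu(Q))\le CH. \tag{22}
$$

For $Q$ of side $2^{-i}\le1$, put $h(Q)^2=\int_Qf_{i+1}\log(f_{i+1}/f_i)$. The chain rule for entropy and (22) give $\sum_Qh(Q)^2\le CH$. Pinsker's inequality gives $\int_Q|f_{i+1}-f_i|\le\sqrt{2\nu(Q)}\,h(Q)$.

For a cube of positive mass, let $\xi(Q)$ be the supremum of $\big|\nu(G)/\nu(Q)-|G|/|Q|\big|$ over convex $G\subset Q$. I claim that

$$
\sum_Q\nu(Q)\,\xi(Q)^2\le CH. \tag{23}
$$

Fix $Q$ with $\xi=\xi(Q)>0$, and a convex $G\subset Q$. The subcubes $i$ generations below $Q$ that meet both $G$ and its complement lie between two convex sets whose volumes differ by at most $C_02^{-i}|Q|$. Their total mass is thus at most $(C_02^{-i}+2\xi)\nu(Q)$.

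Let $i_0$ be the first integer with $C_02^{-i_0}\le\xi/2$. Approximate $G$ from inside and outside by cubes of generation $i_0$, and expand the masses of these approximations in martingale differences. For $i<i_0$, only the boundary cubes just described contribute, and their mass is at most $C2^{-i}\nu(Q)$. The Cauchy–Schwarz inequality, followed by the supremum over $G$, gives

$$
\xi\le\frac\xi2+C\sum_{i\ge0}2^{-i/2}\Big(\frac1{\nu(Q)}\sum_{Q'\text{ of generation }i\text{ below }Q}h(Q')^2\Big)^{1/2}.
$$

Absorb $\xi/2$, square, apply Cauchy–Schwarz again, and sum over $Q$ to obtain (23).

*Discrepancy controls the moments.* There are finitely many shifted dyadic grids such that every ball lies in a cube of comparable size from one of them. Fix a large $k_0$. For $x=\Phi(v)$ and $\rho\le2^{-k_0}$, the set $\Phi^{-1}B(x,\rho)$ lies between the two ellipsoids

$$
\{w:|D\Phi(v)(w-v)|\le\rho\pm C\rho^2\}.
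$$

For $k\ge k_0$, choose a cube $Q_k$ of side comparable to $2^{-k}$ that contains these ellipsoids for $\rho\le2^{-k}$. With $\xi_k=\xi(Q_k)+2^{-k}$, we have

$$
F_x(\rho)=c_k\rho^s+O(\xi_k\nu(Q_k))\quad\text{for }\rho\le2^{-k},
$$

where $c_k2^{-ks}$ is comparable to $\nu(Q_k)$.

Let $l_k$ be the logarithmic length of the interval $(F_x(2^{-k-1}),F_x(2^{-k})]$. Call $k$ ordinary if $\xi_k$ is below a small constant, and exceptional otherwise. For ordinary $k$, $l_k$ is bounded and $(j+1)Y_j=1+O(\xi_k)$ on this interval.

For any $k$ and $Q$, the $\mu$-integral of $l_k$ over points with $Q_k=Q$ is at most $C\nu(Q)$. This is because $Q$ splits into boundedly many cubes $Q'$ on which $l_k\le\log(\nu(Q)/\nu(Q'))$. By (23), the function

$$
R(x)=1+\sum_{k\text{ ordinary}}\xi_k^2+\sum_{k\text{ exceptional}}(1+l_k)
$$

therefore has $\mu$-integral at most $CH$.

Put $\psi(\rho)=\log(F_x(\rho)/\rho^s)$. By (1), the integral of $((j+1)Y_j-1)\,dm/m$ over a run of ordinary $k$ equals $j/(j+1)$ times the increment of $\psi$, up to $O(1+\sum\xi_k^2)$. For an exceptional $k$, both the integral and the increment are $O(1+l_k)$. The range $m>F_x(2^{-k_0})$ has logarithmic length at most $C+|\psi(2^{-k_0})|$. So the supremum in (21) is at most

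$$
CR(x)+C\sup_{\rho\le2^{-k_0}}|\psi(\rho)|.
$$

It remains to integrate the last term. With $f^*$ the Hardy–Littlewood maximal function, $\psi\le C+\log^+f^*$, and

$$
\int f\log^+f^*\le\int f\log^+f+\int_{f^*>1}f^*\le CH.
$$

In the other direction, the Besicovitch covering theorem shows that the points of a unit cube $Q$ at which $\inf_\rho e^{\psi(\rho)}<u\,\nu(Q)$ have mass at most $Cu\,\nu(Q)$. With (22), this bounds the integral of $\sup_\rho\psi^-$ by $CH$, and proves (21). ∎

For example, consider the Dirichlet diffusion tree with divergence function $c/(1-t)$ and $c>p/2$. Equation (10) of Neal (2001) gives a bounded density for the difference of two data points. The expected squared $L^2$ norms of Gaussian smoothings of $\mu$ are then uniformly bounded, so $\mu$ has a density with $E\int f^2<\infty$. Each data point is marginally Gaussian, so Theorem 2 applies.

### 4.2 Zero-dimensional distributions that look uniform

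The idea for Theorem 3 is to make the distribution look uniform over long ranges of scales, separated by enormous gaps. Different points meet their gaps at different sample sizes, so few points see a gap at any one sample size.

*Construction.* We work in $\mathbb R^s\subset\mathbb R^p$. Let $\eta_k=\epsilon_{2^{sk}}$, so that $\sum\eta_k=\infty$ and $\eta_{k+1}/\eta_k\to1$. Identify words of length $k$ over an alphabet of $2^s$ letters with consecutive intervals of length $2^{-sk}$ in $[0,1)$.

Start a cursor at zero. At step $k=1,2,\ldots$, mark the next $\lceil\eta_k2^{sk}\rceil$ words of length $k$ and advance the cursor past them, stopping early if it reaches one. When it does, a *sweep* is complete, and the next step starts again at zero. Every sweep ends, because $\sum\eta_k=\infty$. The total mass $w_k$ marked at step $k$ is at most $C\eta_k$. Let $N_i$ be the number of words marked in sweep $i$.

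Assign the unit cube to the empty word. The children of an unmarked word receive the $2^s$ half-size subcubes of its cube. The cube of a marked word, called a *cell*, is first shrunk to a concentric *core*, and the core is then divided among the children. Give all cores in sweep $i$ the same side, smaller than that of every cell in the sweep and smaller than $\exp(-N_{i+1})$. Treat the unit cube as the core of the empty word, with $w_0=1$.

Let $\mu$ be the distribution of the point determined by a uniformly random infinite word. Distinct words give distinct points, so $\mu$ is non-atomic. For $\delta$ between the core sides of sweeps $i+1$ and $i$, the support is covered by $N_{i+1}\le\log(1/\delta)$ cubes of side $\delta$. It therefore has box dimension zero.

*The ratios.* Put $\xi(x,m)=\sup_{0<v\le1}|q(mv)/q(m)-v|\le1$. By (2) and the independence of $U$, we have $D_n\le E\,\xi(X,M_n)$.

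Fix $m\in(2^{-s(k+1)},2^{-sk}]$. For each $x$, let $Q_0$ be the last core containing it whose word has length at most $k$. The cells of the next sweep tile $Q_0$, and their masses are a common multiple, $c_0$, of their volumes. Call a cell large if its word has length at most $k$. The cell containing $x$ is not large. Define $h$ by $c_0|B(0,h)|=2m$. A cell with word length $l$ then has side comparable to $2^{k-l}h$.

First consider those $x$ within $h$ of a large cell or of the boundary of $Q_0$. Their own cells lie within $Ch$ of the boundary of that large cell, or of $Q_0$. Comparing volumes and summing over $Q_0$, these points have total mass at most $C\sum_{l\le k}2^{l-k}w_l$.

For any other $x$, and $\rho\le h$, the difference between $F_x(\rho)$ and $c_0|B(0,\rho)|$ is at most the mass of the cells meeting the sphere of radius $\rho$. Cells of word length $l$ contribute at most $C2^{k-l}m$. Inverting this uniform bound gives

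$$
\xi(x,m)\le C\sum_{l>k}2^{k-l}\,1\{B(x,h)\text{ meets a cell of }Q_0\text{ with word length }l\}.
$$

The marked words of length $l$ are consecutive, so they have at most $w_l2^{sk}+2$ prefixes of length $k$. Each prefix makes the indicator equal to one on a set of mass at most $C2^{-sk}$. Altogether,

$$
\int\xi(x,m)\,d\mu(x)\le C\sum_{l\ge0}2^{-|l-k|}\,(w_l+2^{-sk})\le C\eta_k,
$$

where the last step uses $\eta_{k+1}/\eta_k\to1$.

Monotonicity and slow variation give $\eta_k\le C\epsilon_n(1+nm)$. Since $E\,nM_n\le2$, we conclude that $D_n\le C\epsilon_n$. ∎

## 5 Relationships to other criteria

Preiss (1987) characterized rectifiability by the existence of a positive, finite limit of $F_x(\rho)/\rho^s$ at almost every point. Chousionis, Garnett, Le, and Tolsa (2016) and Tolsa and Toro (2015) gave versions based on square integrability of the differences of this quantity across scales. Their results assume upper and lower density bounds, as do the variants of Le (2026). Tolsa (2017) removed the lower density assumption when $s=1$.

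Section 3 belongs to this line of work, since $S$ is a normalized square function. It uses no density bounds, their role being taken by the signed average $A_N$. The larger difference is in the information required. The earlier criteria need conditions at almost every point of a given measure. Theorem 1 needs only two numerical sequences, each averaged over points and over the prior. It does not contain the pointwise theorems, whose hypotheses allow square functions that are finite but not integrable.

When $s=p$, the series $\Sigma_1$ is related to the entropy estimator of Kozachenko and Leonenko (1987), whose expected increments with sample size are determined by $E\log r_n$. That expectation can be dominated by very rare, very small ratios, which a plot of the distribution function does not reveal. Section 4.2 exploits exactly such ratios. Theorem 1 shows that bounded statistics suffice nonetheless.

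For exchangeable sequences, Berti, Pratelli, and Rigo (2013) characterize absolute continuity of the underlying random distribution through its predictive distributions. The moment condition needs no predictive densities, only the distribution of a scalar statistic of simulated data sets. When $s<p$, it also needs no dominating measure to be specified in advance.

## 6 Discussion

Both of Neal's concerns about his test now have answers. A singular distribution can make $r^p$ converge to uniformity, even a distribution of dimension zero, but it cannot do so with $\sum D_n/n<\infty$. Discontinuities in a density do not affect the moment condition, provided the entropy and a logarithmic moment are finite. The same threshold governs when the TwoNN statistic establishes that data have a density on an $s$-dimensional rectifiable set.

These results suggest accumulating discrepancies over a range of sample sizes, giving each doubling equal weight, rather than inspecting only the largest sample. The criterion remains asymptotic. No finite sample can establish absolute continuity, and the constants in (20) come from compactness arguments, so they are not explicit. I have also not shown that the moment condition is necessary for rectifiability, nor that the hypotheses of Theorem 2 imply the stronger condition $\sum D_n/n<\infty$.

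Lemma 1 uses only the monotonicity of quantiles, and so holds in any separable metric space. It would be interesting to know what geometry the moment condition forces outside Euclidean space.
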